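# Nonmitotic Cylinders in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Stephan proved that every class which is complete for explanatory learning is mitotic, both for weak and for strong reducibility. It is shown here that completeness cannot be replaced by any weaker lower bound, even for classes which are equivalent to a mitotic class. For either reducibility, every incomplete explanatorily learnable class lies below an explanatorily learnable class which is strongly equivalent to its cylindrification but is not mitotic. Next, the classifier is given an oracle $A$ while the reductions stay recursive. Every explanatorily learnable class equivalent to a mitotic class then becomes mitotic iff $A'$ has PA degree relative to the halting problem $K$. For vacillatory learning the exact condition is that $A$ is high, and for behaviourally correct learning it is $K\le_T A$. Finally, a class which is strongly complete for behaviourally correct learning can be split into two incomplete halves with oracle $A$ iff $K\le_T A$.

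## 1 Introduction

Having two copies of an object is one thing, and being able to tell them apart is another. For sets of numbers under one-one reducibility the difference is often harmless. A set which is one-one equivalent to a cylinder $B\times\mathbb N$ is, by Myhill's Theorem [15], recursively isomorphic to it, and so it inherits the division into even and odd columns. For Turing reducibility the difference is real. Ladner found a complete recursively enumerable (r.e.) set which is not mitotic [13], and also a nonrecursive degree in which all r.e. sets are mitotic [14]. Downey and Slaman [6] studied such degrees further.

Jain and Stephan [11] carried mitoticity over to classes of languages. They used the reducibilities of intrinsic complexity, which are due to Freivalds, Kinber and Smith [7] and Jain and Sharma [10]. Their two main theorems say that all classes in the greatest strong degree and in the greatest weak degree of explanatory learning are mitotic for the respective reducibility. Since reductions between classes are one-one, one might expect that every class equivalent to a mitotic class is itself mitotic. The present work refutes this, shows that it fails above every incomplete degree, and measures the failure exactly. The following terminology is used.

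- $W_0,W_1,\ldots$ is an acceptable numbering of the r.e. sets, which are also called languages. $K$ is the halting problem and $A'$ is the jump of $A$. An oracle $A$ is high iff $K'\le_T A'$. Pairs are identified with their codes, and $x\le\langle x,y\rangle$.
- A class of languages is r.e. iff it has a uniformly r.e. listing. It is an indexed family [2] iff it has a uniformly recursive listing.
- A text for $L$ is an infinite sequence $T$ of numbers and pauses $\#$ whose set of numbers, $\mathrm{content}(T)$, is $L$. Its prefix of length $n$ is $T[n]$. A finite sequence is *over* $X$ iff its content is a subset of $X$. From an index $e$ one obtains effectively a recursive *standard text* for $W_e$.
- A learner is a recursive map from finite sequences to indices, which may abstain before its first hypothesis. It learns a class *behaviourally correctly* [5, 17] iff, on every text for a member, almost all its outputs are indices of that member. It learns *vacillatorily* [4] iff, in addition, it outputs only finitely many different hypotheses on each such text, and *explanatorily* [8] iff they converge. *Finite* learning is explanatory learning without mind changes.
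- $\mathcal L\le_{weak}\mathcal H$ iff there are general recursive operators $\Theta,\Psi$ with the following properties for every text $T$ for a member of $\mathcal L$. The sequence $\Theta(T)$ is a text for a member of $\mathcal H$, and $\Psi$ turns each sequence converging to an index of $\mathrm{content}(\Theta(T))$ into one converging to an index of $\mathrm{content}(T)$. If, for these texts, $\mathrm{content}(\Theta(T))$ depends only on $\mathrm{content}(T)$, then $\mathcal L\le_{strong}\mathcal H$.

Throughout, $r$ stands for either *weak* or *strong*. Unless another criterion is named, a class is *complete for* $\le_r$ iff it is explanatorily learnable and every explanatorily learnable class is $r$-reducible to it. The class $\mathcal I$ of all sets $\{0,\ldots,j\}$ is complete for $\le_{weak}$ but not for $\le_{strong}$, and the class of singletons is complete for neither [10]. Let $\sqsubset$ be a recursive dense linear order on $\mathbb N$ without endpoints. The class $\mathcal Q$ of all sets $\{y:y\sqsubseteq j\}$ is complete for both reducibilities [9].

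**Definition 1.** An *$A$-splitting* of $\mathcal L$ is a partition into infinite classes $\mathcal L_0,\mathcal L_1$ for which some $A$-recursive map from finite sequences to $\{0,1\}$, the *classifier*, converges to $b$ on all texts for members of $\mathcal L_b$.

The class $\mathcal L$ is *$r$-mitotic relative to $A$* iff it has an $A$-splitting with $\mathcal L\equiv_r\mathcal L_0\equiv_r\mathcal L_1$. For recursive $A$ this is the notion from [11], and $\mathcal L$ is called *$r$-mitotic*. A class has *$r$-mitotic degree* iff it is $r$-equivalent to an $r$-mitotic class.

A nonempty class $\mathcal L$ of nonempty languages is a *cylinder* iff it is strongly equivalent to its cylindrification $\{\{n\}\times L:n\in\mathbb N,\ L\in\mathcal L\}$.

Only the classifier has access to $A$; the reductions are always recursive. A cylindrification is strongly mitotic [11], as one can split it by the parity of $n$. Hence cylinders have strongly and weakly mitotic degree.

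Section 2 gives a general method for building cylinders which are hard to split. In Section 3 it yields an r.e. cylinder which is learnable with one mind change and is not weakly mitotic. It also yields a converse to the main theorems of [11]: an explanatorily learnable class is complete for $\le_r$ iff all explanatorily learnable classes of $r$-mitotic degree above it are $r$-mitotic.

Sections 4 and 5 determine the oracles relative to which all learnable classes of $r$-mitotic degree are $r$-mitotic. The answers do not depend on $r$.

| Classes | Exact condition on $A$ |
|---|---|
| r.e. and finitely learnable | none |
| explanatorily learnable | $A'\gg K$ |
| vacillatorily learnable | $A$ is high |
| behaviourally correctly learnable | $K\le_T A$ |

Here $A'\gg K$ means that $A'$ has PA degree relative to $K$, that is, any two disjoint $\Sigma_2$ sets are separated by an $A'$-recursive set. This fails for recursive $A$. Jockusch and Stephan [12] showed that it characterizes the degrees of p-cohesive sets and does not imply highness. In each of the last three rows, a single r.e. cylinder witnesses necessity for all oracles.

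Jain and Stephan also proved that every splitting of a strongly complete class for behaviourally correct learning has a complete half [11, Theorem 17]. The last result shows that this holds for exactly those oracles which do not compute $K$.

The following standard facts are used throughout.

**Remark 2.** (a) The operator $\Psi$ can be replaced by a partial $K$-recursive function $\psi$ which maps every index of $\mathrm{content}(\Theta(T))$ to an index of $\mathrm{content}(T)$. Given $\Psi$, take its limits on constant sequences. Given $\psi$, apply its $n$-th approximation to the $n$-th hypothesis.

By delaying outputs [11, Remark 2], one gets an effective list $(\Theta_e,\psi_e)$ of general recursive operators and partial $K$-recursive functions which contains an equivalent of every reduction. The finite output which $\Theta$ produces from $\sigma$ is written $\Theta(\sigma)$.

(b) A reduction from $\mathcal L$ to $\mathcal H$ maps texts for different members to texts for different members. Thus, *if $\sigma$ is over $k$ different members of $\mathcal L$, then every number in $\Theta(\sigma)$ lies in at least $k$ members of $\mathcal H$.*

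(c) The following hold relative to any oracle [3, 16]. A machine which converges on all texts for $L$ has a *stabilizing sequence*: a $\sigma$ over $L$ such that its output is the same on all $\sigma\tau$ with $\tau$ over $L$. A behaviourally correct learner for $L$ has a $\sigma$ over $L$ such that all these outputs are indices of $L$. An explanatory learner can be made *order independent*, so that its limit on texts for a member of the class depends only on that member.

## 2 Constructing Cylinders

The idea is to test each potential self-reduction on infinitely many languages. A reduction which moves too many of them to unrelated places is defeated by counting. When a test language is moved to one of its own copies, this copy is glued into a hard classification problem.

**Definition 3.** A *template* consists of uniformly r.e. sets $Y_{x,b}$, for $x\in\mathbb N$ and $b\in\{0,1\}$, and a $\Sigma_2$ set $V$ of pairs $(x,b)$, such that

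- $\langle x,b\rangle\in Y_{x,b}$ for all $x,b$;
- some partial $K$-recursive function maps, for each $(x,b)\in V$, every index of $Y_{x,b}$ to $(x,b)$.

Let $\mathcal Y$ be the class of all $Y_{x,b}$. The template is *local* iff $Y_{x,b}\subseteq\{x\}\times\mathbb N$ for all $x,b$.

**Probes.** A *probe* is a triple $a=(c,x,b)$ with $c=(e_0,e_1)\in\mathbb N^2$, $x\in\mathbb N$ and $b\in\{0,1\}$. It is assigned the pair $(\Theta^a,\psi^a)=(\Theta_{e_b},\psi_{e_b})$. Identify $\mathbb N$ recursively with the set of formal symbols

$$\mathrm{root}(w,a),\qquad \mathrm{tag}(w,a,k),\qquad \mathrm{mark}(w,c,y),\qquad \mathrm{guest}(w,y).$$

Here $a$ is a probe, $c\in\mathbb N^2$, $k,y\in\mathbb N$, and the *address* $w$ is a finite word over $\mathbb N$. The empty word is $\varepsilon$.

The *response* of $a$ is the first symbol which $\Theta^a$ outputs on the text $\mathrm{root}(\varepsilon,a)\#^\infty$. If it exists, let $\sigma_a$ be the shortest nonempty prefix of this text which produces it. The probe $a$ is

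- *silent* if it has no response;
- *loyal* if its response is $\mathrm{root}(u,a)$ for some $u$, which is then called $u_a$;
- *stray* if it has any other response.

The sets of loyal probes and of stray probes are r.e.

**Heights.** Let $g$ be a function with $g(a)\ge4$ for stray probes and $g(a)=1$ for all others. The *standard choice* is $g(a)=4$ for all stray $a$; for it, the relation $j\le g(a)$ is r.e.

Let $E_{c,b}$ be the set of pairs $(a,d)$ of different probes such that $a=(c,x,b)$ for some $x$ and the response of $a$ is a root or tag of $d$. These sets are uniformly r.e. Each first component is stray and is the first component of only one pair, in only one of the sets. The next proof is a routine finite injury argument.

**Proposition 4.** *There is a function $h\ge g$, equal to $1$ on probes which are not stray, such that every infinite $E_{c,b}$ contains a pair $(a,d)$ with $h(a)>h(d)$. If the relation $j\le g(a)$ is r.e. in an oracle, then $h$ can be chosen so that $j\le h(a)$ is r.e. in that oracle.*

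**Proof.** Renumber the sets as $E_0,E_1,\ldots$ and let $g_s$ approximate $g$ from below. At stage $s$, go through $i=0,\ldots,s$. Among the pairs enumerated into $E_i$ within $s$ steps, choose the first, if any, whose first component is not the second component of a pair already chosen at this stage. By induction on $i$, the choice for $E_i$ settles down. If $E_i$ is infinite, then it settles on a pair. Call the pairs chosen in the limit *final*.

Let $h_0=g_0$. Let $h_{s+1}(a)$ be the maximum of $h_s(a)$, $g_{s+1}(a)$ and, if a pair $(a,d)$ is chosen at stage $s$, $h_s(d)+1$.

If $a$ is not the first component of a final pair, then the last clause applies to it only finitely often, so $h_s(a)$ is bounded. If $(a,d)$ is the final pair of $E_i$, then $d$ can be the first component of the final pair of $E_j$ only for $j<i$. By induction on $i$, both $h_s(d)$ and $h_s(a)$ are bounded. So $h=\lim_s h_s$ exists, and $h(a)>h(d)$ for all final pairs $(a,d)$. □

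**Construction.** Fix a template, functions $g,h$ as above, a possibly empty class $\mathcal G$ of nonempty languages, and pairwise different uniformly r.e. sets $P_0=\emptyset,P_1,P_2,\ldots$ For $Y\in\mathcal Y$ and $G\in\mathcal G$, let

$$Y^{w,c}=\{\mathrm{mark}(w,c,y):y\in Y\}\cup\{\mathrm{root}(wu_a,a):a=(c,x,b)\text{ is loyal and }\langle x,b\rangle\in Y\},$$

$$G^w=\{\mathrm{guest}(w,y):y\in G\}.$$

For a probe $a=(c,x,b)$ and an address $v$, let

$$B(v,a)=\begin{cases}Y_{x,b}^{w,c}&\text{if $a$ is loyal and }v=wu_a,\\ \{\mathrm{root}(v,a)\}&\text{otherwise,}\end{cases}$$

$$L(v,a,j)=B(v,a)\cup\{\mathrm{tag}(v,a,k):k\in P_j\}.$$

These sets are uniformly r.e., because $\mathrm{root}(v,a)\in B(v,a)$ in both cases. The class $\mathcal L$ consists of the following sets, for all values of the parameters:

1. $Y^{w,c}$ for $Y\in\mathcal Y$;
2. $L(v,a,j)$ for $1\le j\le h(a)$;
3. $L(v,a,0)=B(v,a)$, provided that $a=(c,x,b)$ is not loyal or $(x,b)\in V$;
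4. $G^w$ for $G\in\mathcal G$.

**Proposition 5.** *(a) $\mathcal L$ is a cylinder and $\mathcal G\le_{strong}\mathcal L$.*

*(b) Let $\mathcal G$ and $\{P_0,P_1,\ldots\}$ be explanatorily learnable. If $\mathcal Y$ is explanatorily, vacillatorily or behaviourally correctly learnable, then $\mathcal L$ is learnable in the same sense.*

*(c) Let $\mathcal G$ be r.e. or empty. If the relation $j\le h(a)$ is r.e., or if it is $\Sigma_2$ and $P_1=\mathbb N$, then $\mathcal L$ is r.e.*

**Proof.** (a) The map $G\mapsto G^\varepsilon$ reduces $\mathcal G$ to $\mathcal L$, and $\mathcal L$ clearly reduces to its cylindrification.

For the converse, obtain $f_n(X)$ from $X$ in two steps. First put $n$ in front of every address. Then add $Y_{x,b}^{\varepsilon,c}$ for each $\mathrm{root}(v,a)\in X$ such that $a=(c,x,b)$ is loyal and $nv=u_a$. A text for $f_n(X)$ can be computed from a text for $\{n\}\times X$.

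A root of the form $\mathrm{root}(wu_a,a)$ never triggers the second step. If $v$ does not end with $u_a$, then $nv$ ends with $u_a$ only when $nv=u_a$. It follows that

$$f_n(Y^{w,c})=Y^{nw,c},\qquad f_n(L(v,a,j))=L(nv,a,j),\qquad f_n(G^w)=G^{nw}.$$

So $f_n$ maps $\mathcal L$ into $\mathcal L$. It remains to recover $n$ and an index of $X\in\mathcal L$ from an index of $f_n(X)$, using $K$. The oracle decides which of three cases holds.

- *$f_n(X)$ contains a tag.* This tag shows $n$, $v$ and $a$. Then $X$ is the union of $B(v,a)$ and all $\mathrm{tag}(v,a,k)$ with $\mathrm{tag}(nv,a,k)\in f_n(X)$.
- *$f_n(X)$ contains no tag, but a mark with empty address.* Then $X=\{\mathrm{root}(v,a)\}$ for a loyal $a=(c,x,b)$ with $nv=u_a$, and $f_n(X)=Y^{\varepsilon,c}_{x,b}$. Since $X\in\mathcal L$, one has $(x,b)\in V$. The marks give $c$ and an index of $Y_{x,b}$, from which Definition 3 gives $(x,b)$. This determines $a$, $u_a$, $n$ and $v$.
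- *Otherwise* the second step added nothing. Then $n$ is the first letter of any address in $f_n(X)$, and deleting it from all addresses gives $X$.

(b) If a tag with parameters $v,a$ has appeared, learn $P_j$ from the tags and convert each hypothesis into one for $L(v,a,j)$. Otherwise, if a guest or a mark has appeared, learn $G$ or $Y$ from these symbols and convert the hypotheses into ones for $G^w$ or $Y^{w,c}$. Otherwise conjecture $B(v,a)$ for the first root seen. The conversions are fixed recursive maps on indices, so they preserve each kind of convergence.

(c) Only those sets $L(v,a,j)$ need attention which are admitted by a $\Sigma_2$ condition $\exists m\,\forall t\,R(m,t)$ with $R$ recursive. Under either assumption they satisfy $P_j\subseteq P_1$. For each $m$, enumerate a copy of $L(v,a,j)$, and enlarge it to $L(v,a,1)\in\mathcal L$ if $R(m,t)$ fails for some $t$. □

**Remark 6.** The following can be read off from the construction.

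(a) A tag of a probe $d$ lies in at most $h(d)$ members of $\mathcal L$. If $d$ is not loyal, then a root of $d$ lies in at most $h(d)+1$ members.

(b) A member containing $\mathrm{mark}(w,c,y)$ is either $Y^{w,c}_{x,b}$ or $L(wu_d,d,1)$ with $d=(c,x,b)$ loyal. In both cases $y\in Y_{x,b}$.

(c) Let $d=(c,x,b)$ be loyal. A member containing $\mathrm{root}(wu_d,d)$ also contains $\mathrm{mark}(w,c,\langle x,b\rangle)$. If $v$ does not end with $u_d$, then $\mathrm{root}(v,d)$ lies in at most two members.

(d) Let $a$ be stray and let $(\Theta^a,\psi^a)$ reduce $\mathcal L$ to itself. The sequence $\sigma_a$ is over each of $L(\varepsilon,a,0),\ldots,L(\varepsilon,a,h(a))$. By Remark 2(b), the response of $a$ lies in at least $h(a)+1\ge5$ members.

**Definition 7.** Marks, guests and roots of loyal probes are called *shared*. The construction is *$r$-safe* iff there is no stray probe $a$ with a shared response such that $(\Theta^a,\psi^a)$ is an $r$-reduction from $\mathcal L$ to itself.

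For a local template, marks and roots of loyal probes lie in at most four members, by Remark 6(b) and (c). So by Remark 6(d), only guests can violate safety. In particular, *if the template is local and $\mathcal G$ is empty, then the construction is weakly safe.*

**Proposition 8.** *Let the construction be $r$-safe and let $\mathcal L$ be $r$-mitotic relative to $A$. Then there is a map $\chi:\mathcal Y\to\{0,1\}$ such that*

- *some $A$-recursive classifier converges to $\chi(Y)$ on every text for every $Y\in\mathcal Y$, so that $(x,b)\mapsto\chi(Y_{x,b})$ is $A'$-recursive;*
- *for almost all $(x,b)\in V$ there is a $Y\in\mathcal Y$ with $\langle x,b\rangle\in Y$ and $\chi(Y)=b$.*

**Proof.** Let $\mathcal L_0,\mathcal L_1$ be the splitting, let $(\Theta_{e_b},\psi_{e_b})$ be an $r$-reduction from $\mathcal L$ to $\mathcal L_b$, and put $c=(e_0,e_1)$. Define $\chi(Y)=b$ iff $Y^{\varepsilon,c}\in\mathcal L_b$. Texts for $Y$ translate effectively into texts for $Y^{\varepsilon,c}$, which gives the first property.

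Next it is shown that almost all probes $a=(c,x,b)$ are loyal. None of them is silent, since otherwise a text for $\{\mathrm{root}(\varepsilon,a)\}\in\mathcal L$ would be mapped to a text for $\emptyset\notin\mathcal L$.

Suppose that $a$ is stray. By safety its response is not shared, so it is a tag of a probe $d$ or a root of a probe $d$ which is not loyal. If $d=a$, then the response is a tag, since $a$ is not loyal. It then lies in at most $h(a)$ members, contrary to Remark 6(d). Hence $(a,d)\in E_{c,b}$, and Remark 6(a) and (d) give $h(a)\le h(d)$. Every pair in $E_{c,b}$ arises in this way, so $E_{c,b}$ is finite by Proposition 4. Thus only finitely many of these probes are stray.

Now let $a=(c,x,b)$ be loyal with $(x,b)\in V$. Then $L(\varepsilon,a,0)\subset L(\varepsilon,a,1)$ are both in $\mathcal L$. Take a text $T$ for $L(\varepsilon,a,0)$ starting with $\sigma_a$. The set $X=\mathrm{content}(\Theta^a(T))$ belongs to $\mathcal L_b$. It contains $\mathrm{root}(u_a,a)$ and therefore $\mathrm{mark}(\varepsilon,c,\langle x,b\rangle)$.

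Every prefix of $T$ is over two members of $\mathcal L$, while a tag of a loyal probe lies in at most one. So $X$ contains no such tag. By Remark 6(b), $X=Y^{\varepsilon,c}$ for some $Y\in\mathcal Y$ containing $\langle x,b\rangle$, and $\chi(Y)=b$. □

## 3 Incomplete Classes

The results on explanatory learning all use the same template.

**Remark 9.** Let $U_b=\{\langle e,y\rangle:\varphi_e^K(y)=b\}$, where $\varphi^K_e$ is the $e$-th partial $K$-recursive function. Every disjoint pair of $\Sigma_2$ sets reduces to $(U_0,U_1)$. So $A'\gg K$ iff some $A'$-recursive set separates $U_0$ from $U_1$.

The *pair template* is given by

$$Y_{x,0}=Y_{x,1}=\{x\}\times\{0,1\},\qquad V=\{(x,b):x\in U_b\}.$$

It satisfies Definition 3: read off $x$ and use $K$ to search for the $b$ with $x\in U_b$. It is local and $\mathcal Y$ is finitely learnable. For this template, Proposition 8 says that $\chi(Y_{x,0})=b$ for almost all $x\in U_b$. Hence, *if the construction is $r$-safe and $\mathcal L$ is $r$-mitotic relative to $A$, then $A'\gg K$.*

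**Theorem 10.** *There is an r.e. cylinder which consists of sets with at most five elements, is learnable with one mind change, and is weakly mitotic relative to $A$ only if $A'\gg K$. In particular, it is strongly equivalent to a strongly mitotic class but is not weakly mitotic.*

**Proof.** Use the pair template, $\mathcal G=\emptyset$, the standard choice of $g$, and $P_j=\{j\}$ for $j\ge1$. The class $\mathcal L$ is an r.e. cylinder by Proposition 5. The construction is weakly safe, so Remark 9 applies. Each member has at most two marks, two roots and one tag.

If the first datum is $\mathrm{root}(v,a)$, the learner conjectures $B(v,a)$. If it is $\mathrm{mark}(w,c,\langle x,b\rangle)$, it conjectures $Y_{x,b}^{w,c}$. By Remark 6(b) and (c) and the definition of $B(v,a)$, this is correct for members without tags. As soon as $\mathrm{tag}(v,a,j)$ appears, the learner conjectures $L(v,a,j)$ for good. □

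The next result turns such examples into indexed families.

**Proposition 11.** *Let $\mathcal L=\{X_i:i\in S\}$ be an explanatorily learnable cylinder, where the $X_i$ are uniformly recursive and $S$ is $\Sigma_2$. Then there is an explanatorily learnable indexed family $\mathcal L^+\ge_{strong}\mathcal L$ which is a cylinder and is $r$-mitotic relative to $A$ only if $\mathcal L$ is.*

**Proof.** One may assume $X_0=\mathbb N$. Write $2X=\{2y:y\in X\}$ and $Z_{i,t}=2X_i\cup\{2\langle i,t\rangle+1\}$. Let $\mathcal L^+$ consist of all $2L$ with $L\in\mathcal L$ and all $Z_{i,t}$. Each odd number lies in exactly one member and names it. So $\mathcal L^+$ is explanatorily learnable, and clearly $\mathcal L\le_{strong}\mathcal L^+$.

Let $i\in S\Leftrightarrow\exists m\,\forall t\,R(i,m,t)$ with $R$ recursive. For each $(i,m)$, list $Z_{i,t}$ if $t$ is least such that $R(i,m,t)$ fails, and list $2X_i$ if there is no such $t$. These sets are uniformly recursive. Together with all $Z_{i,t}$ they make up $\mathcal L^+$.

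To reduce the cylindrification of $\mathcal L^+$ to $\mathcal L^+$, run the corresponding reduction for $\mathcal L$, reading $\langle n,2y\rangle$ as $\langle n,y\rangle$ and doubling the output. If $\langle n,2m+1\rangle$ appears, complete the output to a text for $Z_{0,\langle n,m\rangle}$. This set contains all even numbers, so the completion is possible. The oracle $K$ decides whether an image has an odd element, and in either case the preimage can be recovered. Thus $\mathcal L^+$ is a cylinder.

A finite sequence without odd numbers is over both $Z_{0,0}$ and $Z_{0,1}$. By Remark 2(b), a reduction from $\mathcal L^+$ to itself outputs no odd number on it. Hence the reduction maps texts for members of $\{2L:L\in\mathcal L\}$ to texts for members of this subclass. An $A$-splitting of $\mathcal L^+$ into halves $r$-equivalent to $\mathcal L^+$ therefore restricts to such a splitting of this copy of $\mathcal L$. □

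**Theorem 12.** *Let $\mathcal G$ be explanatorily learnable and not complete for $\le_r$. Then there is an explanatorily learnable cylinder $\mathcal L\ge_{strong}\mathcal G$ which is $r$-mitotic relative to $A$ only if $A'\gg K$. In particular, $\mathcal L$ is not $r$-mitotic. If $\mathcal G$ is r.e. or an indexed family, then $\mathcal L$ can be chosen to be of the same kind.*

**Proof.** Replacing each $G$ by $\{0\}\cup\{y+1:y\in G\}$, one may assume $\emptyset\notin\mathcal G$. Let $Q_0,Q_1,\ldots$ be the natural listing of $\mathcal I$ if $r$ is weak, and of $\mathcal Q$ if $r$ is strong. Use the pair template and the sets

$$P_0=\emptyset,\qquad P_1=\mathbb N,\qquad P_{j+2}=\{y+1:y\in Q_j\}.$$

They form an explanatorily learnable indexed family, since only $P_1$ contains $0$. By Proposition 5 and Remark 9, the first claim follows once $g$ is chosen so that the construction is $r$-safe.

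**Choice of $g$.** Put $g(a)=4$ for stray probes whose response is not a guest. Now let $a$ have the response $\mathrm{guest}(w,z)$. Write $D_j=L(\varepsilon,a,j)$; this set does not depend on $g$ or $h$. The *tests* for $a$ are the following pairs $(j,X)$ with $j\ge2$.

- If $r$ is weak, there is one test for each text $T$ for $D_j$ of the form $\sigma_a\tau\#^\infty$, with $X=\mathrm{content}(\Theta^a(T))$.
- If $r$ is strong, there is one test for each $j$, with $X=\bigcup\{\mathrm{content}(\Theta^a(\tau)):\tau\text{ is over }D_j\}$.

List the tests, effectively in $a$, as $(j_m,X_m)$. Test $m$ *passes* iff $X_m=G^w$ for some $G\in\mathcal G$ and $\psi^a$ maps every index of $X_m$ to an index of $D_{j_m}$.

Assume that all tests pass. Given a text for $Q_j$, replace repeated data by pauses, rename each $y$ to $\mathrm{tag}(\varepsilon,a,y+1)$ and put $\sigma_a$ in front. This gives a text for $D_{j+2}$. In the weak case it is one of the tested texts, and one applies $\Theta^a$ to it. In the strong case one uses it to enumerate the tested union. Renaming $\mathrm{guest}(w,y)$ to $y$ then gives a text for a member of $\mathcal G$, and $\psi^a$ recovers $Q_j$ up to these renamings. So $\{Q_0,Q_1,\ldots\}\le_r\mathcal G$, although $\mathcal G$ is not complete.

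Hence some test $m$ fails. Choose $g(a)\ge\max\{4,j_m\}$.

**Verification.** As the template is local, only probes responding with a guest need to be considered. Let $a$ and $m$ be as above, and suppose that $(\Theta^a,\psi^a)$ is an $r$-reduction from $\mathcal L$ to itself. Since $h\ge g$, the set $D_{j_m}$ is in $\mathcal L$.

Furthermore, $X_m=\mathrm{content}(\Theta^a(T))$ for a text $T$ for $D_{j_m}$ starting with $\sigma_a$. In the strong case this holds because each $\tau$ over $D_{j_m}$ extends to a text for it and all these texts have images with the same content. So $X_m$ is a member of $\mathcal L$ containing $\mathrm{guest}(w,z)$, and thus has the form $G^w$. Also, $\psi^a$ is correct on its indices. Hence test $m$ passes, a contradiction.

**Effectivity.** Let $\mathcal G=\{G_0,G_1,\ldots\}$ be r.e., with an order independent learner $M$. An r.e. set $X$ is in $\mathcal G$ iff the following two conditions hold, where $M$ is run on standard texts:

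- for some $i$, $M$ converges on $X$ and on $G_i$ to the same index;
- for every $e$, if $M$ converges on $X$ to $e$, then $W_e=X$.

The first is $\Sigma_2$ and the second is $\Pi_2$. The requirement on $\psi^a$ says that, for all $i$, either $W_i\ne X_m$, or $\psi^a(i)$ is defined and every $k$ with $\psi^a(i)=k$ satisfies $W_k=D_{j_m}$. This is $\Pi_3$.

So test $m$ for $a$ passes iff $\forall k\,R(a,m,k)$, for some $\Sigma_2$ relation $R$. Let $p$ be the least code $\langle m,k\rangle$ for which $R(a,m,k)$ fails, and take $g(a)=\max\{4,j_0,\ldots,j_p\}$. This covers a failing test. Moreover, $q\le p$ iff $R$ holds at all codes below $q$. Thus the relation $j\le g(a)$ is $\Sigma_2$, and $\mathcal L$ is r.e. by Propositions 4 and 5.

Finally, let $\mathcal G$ be an indexed family. The sets $G^w$ and the sets $D\cup\{\mathrm{tag}(v,a,k):k\in P_j\}$ with $D$ finite form an indexed family containing $\mathcal L$. With oracle $K$ one can compute the finite sets $Y^{w,c}$ and $B(v,a)$ explicitly. Hence $\mathcal L$ is given by a $\Sigma_2$ set of indices in this family, and Proposition 11 applies. □

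**Corollary 13.** *An explanatorily learnable class $\mathcal G$ is complete for $\le_r$ iff every explanatorily learnable class $\mathcal L\ge_r\mathcal G$ of $r$-mitotic degree is $r$-mitotic.*

**Proof.** If $\mathcal G$ is complete, then so is every such $\mathcal L$, and classes complete for $\le_r$ are $r$-mitotic [11, Theorems 3 and 7]. The converse is Theorem 12. □

**Example 14.** Taking the singletons as $\mathcal G$ and $r$ weak gives an explanatorily learnable indexed family which is a cylinder but is not weakly mitotic. Taking $\mathcal G=\mathcal I$ and $r$ strong gives a weakly complete indexed family which is a cylinder but is not strongly mitotic. This strengthens [11, Theorem 9], which provides a weakly complete indexed family that is not strongly mitotic.

## 4 Classifiers with Oracles

The lower bound $A'\gg K$ is exact: separating $\Sigma_2$ sets is all that the classifier lacks.

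**Proposition 15.** *Let $\mathcal L$ have $r$-mitotic degree and an $A$-recursive explanatory learner. If $A'\gg K$, then $\mathcal L$ is $r$-mitotic relative to $A$.*

**Proof.** Let $\mathcal H\equiv_r\mathcal L$ be $r$-mitotic, with halves $\mathcal H_0,\mathcal H_1$ and recursive classifier $C$. Let $(\Theta,\psi)$ be an $r$-reduction from $\mathcal H$ to $\mathcal L$. Define $S_b$ as the set of all $e$ such that $\psi(e)$ is defined and $C$ converges to $b$ on the standard text for $W_{\psi(e)}$. These two sets are disjoint and $\Sigma_2$. So some $A'$-recursive $F:\mathbb N\to\{0,1\}$ equals $b$ on $S_b$. Let $F_n$ be an $A$-recursive approximation to $F$.

Take an order independent $A$-recursive learner $M$ for $\mathcal L$, with limit $M(L)$ on $L$. Put $\mathcal L_b=\{L\in\mathcal L:F(M(L))=b\}$. The map $\sigma\mapsto F_{|\sigma|}(M(\sigma))$ classifies this partition.

If $T$ is a text for a member of $\mathcal H_b$, then all indices of $\mathrm{content}(\Theta(T))$ are in $S_b$. Therefore $\mathcal L\le_r\mathcal H\le_r\mathcal H_b\le_r\mathcal L_b$. In particular, both halves are infinite. □

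**Theorem 16.** *For every oracle $A$ and either choice of $r$, the following are equivalent:*

*(a) $A'\gg K$;*

*(b) every explanatorily learnable class of $r$-mitotic degree is $r$-mitotic relative to $A$;*

*(c) every explanatorily learnable indexed family which is a cylinder is $r$-mitotic relative to $A$;*

*(d) every r.e. cylinder learnable with one mind change is $r$-mitotic relative to $A$.*

**Proof.** Proposition 15 shows that (a) implies (b), and (b) contains (c) and (d) as special cases. A class which is $r$-mitotic relative to $A$ is weakly mitotic relative to $A$. So (d) implies (a) by Theorem 10, and (c) implies (a) by Theorem 12 for the singletons and weak reducibility. □

The one mind change in (d) cannot be removed.

**Theorem 17.** *Every r.e. and finitely learnable class of $r$-mitotic degree is $r$-mitotic.*

**Proof.** Let $M$ be a finite learner for $\mathcal L$, and let $\mathcal H\equiv_r\mathcal L$ be $r$-mitotic with halves $\mathcal H_0,\mathcal H_1$. Let $\Gamma_b$ be the text operator obtained by composing an $r$-reduction from $\mathcal L$ to $\mathcal H_b$ with one fixed $r$-reduction from $\mathcal H$ to $\mathcal L$. Let $\mathcal R_b\subseteq\mathcal L$ consist of the contents of the images under $\Gamma_b$ of texts for members of $\mathcal L$. By Remark 2(b), $\mathcal R_0$ and $\mathcal R_1$ are disjoint.

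Let $N$ be the r.e. set of sequences $\Gamma_0(\sigma)$ such that $\sigma$ is over a member of $\mathcal L$ and $M$ has output a hypothesis on $\Gamma_0(\sigma)$. For every $L\in\mathcal R_0$, some sequence in $N$ is over $L$. Conversely, if a sequence in $N$ is over $L\in\mathcal L$, then it extends both to a text for $L$ and to a text for a member of $\mathcal R_0$. The hypothesis of $M$ is correct for both, so $L\in\mathcal R_0$.

The classifier outputs $1$ until it finds a sequence in $N$ over the data seen, and $0$ from then on. It splits $\mathcal L$ into $\mathcal R_0$ and a superclass of $\mathcal R_1$, and both are $r$-equivalent to $\mathcal L$. □

## 5 Beyond Explanatory Learning

For more general criteria, stronger oracles are needed. The upper bounds come from converting the learner into an explanatory learner with an oracle. These conversions use standard techniques, compare [1, 16], and are proved here only for convenience. The lower bounds come from two further templates.

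**Theorem 18.** *Every vacillatorily learnable class of $r$-mitotic degree is $r$-mitotic relative to every high oracle. There is an r.e. vacillatorily learnable cylinder which is weakly mitotic relative to high oracles only.*

**Proof.** For a finite set $D$ of indices, $K'$ computes a bound below which any two different sets $W_i,W_j$ with $i,j\in D$ differ. A high oracle $A$ computes this bound in the limit.

On input $T[n]$, let $D$ be the set of hypotheses which the vacillatory learner has output so far. Output the least $i\in D$, if any, for which $W_i$, enumerated for $n$ steps, agrees with $\mathrm{content}(T[n])$ below the current guess for the bound. On a text for a member of the class, $D$ stabilizes and contains a correct index. So this $A$-recursive learner converges to a correct index. As high oracles satisfy $A'\gg K$, Proposition 15 applies.

For the second claim, use the local template

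$$Y_{x,b}=\{\langle x,k\rangle:k<|W_x|+2+b\},\qquad V=\{(x,b):W_x\text{ is finite}\}.$$

If $W_x$ is finite, then $K$ computes $|W_x|$ and $|Y_{x,b}|$ from their indices and so recovers $b$. If $W_x$ is infinite, then $Y_{x,0}=Y_{x,1}=\{x\}\times\mathbb N$.

A learner for $\mathcal Y$ reads off $x$ and counts the number $m$ of elements enumerated into $W_x$ so far. It outputs a fixed index of $Y_{x,1}$ if it has seen some $\langle x,k\rangle$ with $k\ge m+2$, and a fixed index of $Y_{x,0}$ otherwise. For finite $W_x$ it converges to the correct index, and for infinite $W_x$ both indices are correct.

Take $\mathcal G$, $g$ and the $P_j$ as in Theorem 10. Then $\mathcal L$ is an r.e. vacillatorily learnable cylinder and the construction is weakly safe. Let $\mathcal L$ be weakly mitotic relative to $A$. By Proposition 8, $\chi(Y_{x,0})\ne\chi(Y_{x,1})$ for almost all $x$ with $W_x$ finite. For infinite $W_x$ the two values are equal. So $A'$ decides the $\Sigma_2$-complete set $\{x:W_x\text{ is finite}\}$, and $A$ is high. □

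The last two proofs build on the sets $K\cup\{x\}$, the classical example separating behaviourally correct from explanatory learning [16, 17]. Stabilizing sequences of classifiers on a similar class are used in [11, Theorem 18].

**Theorem 19.** *Every behaviourally correctly learnable class of $r$-mitotic degree is $r$-mitotic relative to $K$. There is an r.e. behaviourally correctly learnable cylinder which is weakly mitotic relative to $A$ only if $K\le_T A$.*

**Proof.** Let $M$ be a behaviourally correct learner for the given class which never abstains, and identify finite sequences with their codes. For a set $X$, let $s(X)$ be the least $\sigma$ over $X$, if any, such that

$$W_{M(\sigma\tau)}=W_{M(\sigma)}\quad\text{for all }\tau\text{ over }X.$$

For each member $L$, the value $s(L)$ exists by Remark 2(c), and $W_{M(s(L))}=L$. Inequality of r.e. sets is r.e. in $K$. So with oracle $K$ one finds $s(L)$ in the limit from any text for $L$. This gives a $K$-recursive explanatory learner, and Proposition 15 applies.

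For the second claim, let $Z=K\times\{0,1\}$ and use

$$Y_{x,b}=Z\cup\{\langle x,b\rangle\},\qquad V=\{(x,b):x\notin K\}.$$

This is a template, since $K$ finds the element outside $Z$. Conjecturing $Z\cup\mathrm{content}(\sigma)$ learns $\mathcal Y$ behaviourally correctly. Take $\mathcal G=\emptyset$, the standard choice of $g$ and $P_j=\{k:k<j\}$. By Proposition 5, $\mathcal L$ is an r.e. behaviourally correctly learnable cylinder.

The template is not local, so safety needs an argument. Suppose that $a$ is stray with a shared response and $(\Theta^a,\psi^a)$ reduces $\mathcal L$ to itself. By Remark 6(b)–(d), there are $w,c$ such that each member containing the response has the form $Y^{w,c}_{x,b}$ or $L(wu_d,d,1)$ with $d$ loyal. Each of these, except $Z^{w,c}$, has an element which lies in at most two members. For the first form this is $\mathrm{mark}(w,c,\langle x,b\rangle)$, where $x\notin K$. For the second it is a tag.

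Take texts for $L(\varepsilon,a,0)$ and $L(\varepsilon,a,1)$ starting with $\sigma_a$. One of them is mapped to a text for a set other than $Z^{w,c}$. So one of its prefixes produces an element lying in at most two members. But this prefix is over $L(\varepsilon,a,j)$ for $j=1,2,3,4$, contrary to Remark 2(b). Hence the construction is weakly safe.

Now let $\mathcal L$ be weakly mitotic relative to $A$, and take $\chi$ and its classifier $C$ from Proposition 8. For $x\notin K$, the only member of $\mathcal Y$ containing $\langle x,b\rangle$ is $Y_{x,b}$. So $\chi(Y_{x,b})=b$ for both $b$ and almost all $x\notin K$. Let $\sigma$ be a stabilizing sequence for $C$ on $Z\in\mathcal Y$. The set

$$\{x: C(\sigma\tau)\ne C(\sigma)\text{ for some }\tau\text{ over }(K\cup\{x\})\times\{0,1\}\}$$

is r.e. in $A$ and disjoint from $K$. It contains almost all $x\notin K$, as $\sigma$ extends to a text for $Y_{x,1-C(\sigma)}$. Thus the complement of $K$ is r.e. in $A$, and $K\le_T A$. □

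In the final result, "complete" means complete for behaviourally correct learning with respect to $\le_{strong}$. The case of recursive $A$ is [11, Theorem 17].

**Theorem 20.** *A complete class $\mathcal L$ has an $A$-splitting in which neither half is complete iff $K\le_T A$.*

**Proof.** Let $M$ be a behaviourally correct learner for $\mathcal L$ which never abstains.

First assume $K\not\le_T A$, and let $\mathcal L_0,\mathcal L_1$ be an $A$-splitting. Let $\mathcal S$ consist of the sets

$$S_{x,L}=(K\times\mathbb N)\cup(\{x\}\times L)\qquad(x\in\mathbb N,\ L\in\mathcal L).$$

This class is behaviourally correctly learnable. For each $x$ occurring as a first component in the data, run $M$ on the text obtained by replacing $\langle x,y\rangle$ by $y$ and everything else by pauses. Conjecture the union of $K\times\mathbb N$ and the sets $\{x\}\times W_{e_x}$, where $e_x$ is the current hypothesis for $x$.

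So there is a strong reduction from $\mathcal S$ to $\mathcal L$. Let $C$ be the composition of its text operator with the classifier of the splitting. Let $\sigma$ be a stabilizing sequence for $C$ on $K\times\mathbb N\in\mathcal S$, and put $b=C(\sigma)$.

The set of all $x$ such that $C(\sigma\tau)\ne b$ for some $\tau$ over $(K\cup\{x\})\times\mathbb N$ is r.e. in $A$ and disjoint from $K$. As $K\not\le_T A$, it omits some $x\notin K$. For this $x$, every $S_{x,L}$ has a text starting with $\sigma$ and is therefore mapped into $\mathcal L_b$. Since $x\notin K$, the map $L\mapsto S_{x,L}$ is a strong reduction. Hence $\mathcal L\le_{strong}\mathcal L_b$, and $\mathcal L_b$ is complete.

For the converse, a $K$-splitting is constructed such that the singletons reduce to neither half. Let $s$ be defined from $M$ as in Theorem 19; it is one-one on $\mathcal L$. The relation $s(W_i)=d$ is, uniformly in $i$ and $d$, a Boolean combination of $\Pi_2$ conditions. So the sets

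$$N_e=\{d: s(\mathrm{content}(\Theta_e(n\#^\infty)))=d\text{ for some }n\le d\}$$

are uniformly $K'$-recursive.

If $(\Theta_e,\psi_e)$ reduces the singletons to $\mathcal L$, then $N_e$ is infinite. Indeed, for every $m$ the values belonging to $n=0,\ldots,m$ are different, so the largest is at least $m$ and lies in $N_e$.

Define $F\le_T K'$ by recursion. At $d$, take the least code $\langle e,b,i\rangle\le d$ with $b\in\{0,1\}$ and $d\in N_e$ which has not been used before, and put $F(d)=b$. If there is none, put $F(d)=0$. Then $F$ takes each value infinitely often on each infinite $N_e$.

Let $\mathcal L_b=\{L\in\mathcal L:F(s(L))=b\}$. Both $F$ and $s$ can be computed in the limit with oracle $K$, the latter from texts. So this partition has a $K$-recursive classifier. Every reduction from the singletons to $\mathcal L$ reaches infinitely many members of each half. Such a reduction exists by completeness, so both halves are infinite. No such reduction stays within one half, so neither half is complete. □

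## References

1. Leonard Adleman and Manuel Blum. Inductive inference and unsolvability. *The Journal of Symbolic Logic*, 56:891–900, 1991.
2. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
3. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
4. John Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999.
5. John Case and Christopher Lynes. Machine inductive inference and language identification. *ICALP 1982*, Springer LNCS 140:107–115, 1982.
6. Rodney Downey and Theodore Slaman. Completely mitotic r.e. degrees. *Annals of Pure and Applied Logic*, 41:119–152, 1989.
7. Rūsiņš Freivalds, Efim Kinber and Carl Smith. On the intrinsic complexity of learning. *Information and Computation*, 123:64–71, 1995.
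8. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
9. Sanjay Jain, Efim Kinber and Rolf Wiehagen. Language learning from texts: degrees of intrinsic complexity and their characterizations. *Journal of Computer and System Sciences*, 63:305–354, 2001.
10. Sanjay Jain and Arun Sharma. The intrinsic complexity of language identification. *Journal of Computer and System Sciences*, 52:393–402, 1996.
11. Sanjay Jain and Frank Stephan. Mitotic classes in inductive inference. *SIAM Journal on Computing*, 38:1283–1299, 2008. Conference version: Mitotic classes, *COLT 2007*.
12. Carl Jockusch and Frank Stephan. A cohesive set which is not high. *Mathematical Logic Quarterly*, 39:515–530, 1993. Correction in 43:569, 1997.
13. Richard Ladner. Mitotic recursively enumerable sets. *The Journal of Symbolic Logic*, 38:199–211, 1973.
14. Richard Ladner. A completely mitotic nonrecursive r.e. degree. *Transactions of the American Mathematical Society*, 184:479–507, 1973.
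15. Piergiorgio Odifreddi. *Classical Recursion Theory*. North-Holland, 1989.
16. Daniel Osherson, Michael Stob and Scott Weinstein. *Systems That Learn*. MIT Press, 1986.
17. Daniel Osherson and Scott Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.
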